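# What to expect from two margins? Quasi-independence is algebraically universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequencies of a set of itemsets determine a maximum entropy model. Delacroix, Lenca and Lallich interpret it as a generalization of independence, mutual constrained independence (MCI), and look for algebraic formulas for it. We show that two variables with some forbidden combinations already produce every analytic algebraic function. More precisely, let $t$ range over a rational polytope. A positive function of $t$ is, up to a rational constant factor, a cell of a two-way quasi-independence table with fixed support and rational affine margins if and only if it is analytic near the polytope and algebraic over $\mathbb Q(t)$.

Consequently, on any compact set of frequencies interior to the feasible region, every MCI model can be read off exactly from one two-way table. We also characterize the strictly positive marginals of the models defined by all itemsets of size one and two, along rational affine families with constant support. Both constructions use zero frequencies, and we give no bound on their size.

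*Keywords:* itemset mining, maximum entropy model, quasi-independence, matrix scaling, Nash function, universality

## 1. Introduction

To decide whether the frequency of an itemset is redundant, one needs to know what value the other frequencies predict for it. Delacroix, Lenca and Lallich [8] define this value by averaging over all large datasets with the known frequencies. They call the limit the MCI model and prove that it is the maximum entropy (MaxEnt) model. They compute it by algebraic elimination for up to four items, and hope that these cases will lead to a formula for the model defined by all itemsets of size one and two. Their work raises two questions.

1. How much more general is MCI than the independence of two variables?
2. Which functions would a formula for the pairwise model have to express?

The simplest form of independence under constraint is *quasi-independence* [12]. The row and column sums of a two-way table are known, and some cells are forbidden. This model is fitted by scaling rows and columns in turn [9], whereas general MaxEnt models call for generalized iterative scaling [6]. Its constraint matrix is totally unimodular, and its feasible sets are very special polytopes. Indeed, the theorem of De Loera and Onn [7], which represents every rational polytope by tables with given margins, needs three-way tables.

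We prove that two-way tables are nevertheless universal for MaxEnt inference. Every positive analytic algebraic function on a rational polytope is, up to a constant factor, a cell of a quas-independence table with fixed support and affine margins (Theorem 1). This applies to MCI models themselves, on compact sets of interior frequencies (Corollary 1). We then deduce that every strictly positive, analytic, algebraic way of completing pair frequencies on such a polytope is a marginal of a pairwise MCI model on more items (Theorem 2).

Earlier work starts from a model and studies its equations. Geiger, Meek and Sturmfels [11] show that the four-cycle model cannot be solved by radicals. Coons and Sullivant [4] determine the supports for which quasi-independence has a rational formula. Améndola, Oldekop and Wiesmann [1] prove that the algebraic degree cannot increase when passing to a face. Nathanson [16] and Rowland and Wu [17] study polynomial equations for the entries of scaled matrices; see [3] for a proof of the Rowland–Wu identity. Tatti [18] encodes Boolean formulas in itemset frequencies to show that MaxEnt queries are PP-hard. Here we start from an arbitrary algebraic function and construct the model. To our knowledge, this has not been done for two-way tables with fixed support.

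Three ingredients have precedents. Testing the positivity of Laurent polynomials one character at a time is in the spirit of [10]. The fixed point equation of Lemma 4 resembles the recursive coin simulations of [15]. The masking in Section 5 is adapted from private circuits [14] and masked look-up tables [5].

## 2. Preliminaries

### *2.1. Notations*

Throughout, $Q\subset\mathbb R^d$, with $d\ge1$, is a polytope with rational vertices and nonempty interior. A function $h$ on $Q$ is **Nash** if it extends analytically to a neighborhood of $Q$ and satisfies $P(t,h(t))=0$ for some nonzero polynomial $P$ with rational coefficients. We write:

- $R$ for the ring of Nash functions, which is countable;
- $V\subset R$ for the space of affine functions with rational coefficients;
- $R_+$ and $V_+$ for their elements that are strictly positive on $Q$.

A **partition** of $h\in R_+$ is a finite list of elements of $R_+$ with sum $h$. A set of vectors **positively spans** a space if every vector is a nonnegative combination of them.

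Given a set $\mathcal K$ of nonempty itemsets and feasible frequencies for them, the **MCI model** is the distribution on transactions of maximum entropy with these frequencies [8, Theorem 3]. It is **pairwise** when $\mathcal K$ consists of all itemsets of size one and two.

Given a set $S$ of cells of a two-way table and feasible margins, the **quasi-independence table** is the distribution on $S$ of maximum entropy with these margins. It is an MCI model: take one item for each row and column, and give frequency zero to the pairs of items that cannot occur together.

### *2.2. Known results*

We use the following four facts.

**(F1) Exponential families.** Consider rational-valued statistics on a finite set. A strictly positive distribution has maximum entropy for its own means if and only if its logarithm is an affine combination of the statistics. On the relative interior of the set of feasible means, this distribution is an analytic function of the means. It is the unique positive solution of a system of linear and binomial equations over $\mathbb Q$, so it is also algebraic (see [8, 11]).

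**(F2) Handelman's theorem [13].** A polynomial that is strictly positive on a polytope $\{\tau_1\ge0,\dots,\tau_a\ge0\}$ with nonempty interior is a nonnegative combination of products of the affine functions $\tau_i$. For rational data, the coefficients solve a rational linear system and can be taken rational.

**(F3) The Artin–Mazur theorem [2, Theorem 8.4.4].** For $h\in R$ there are $\xi=(\xi_1,\dots,\xi_k)\in R^k$ with $\xi_1=h$, and a vector $P(t,y)$ of rational polynomials, such that $P(t,\xi(t))=0$ and $\partial_yP(t,\xi(t))$ has rank $k$ on $Q$.

To obtain this form, apply the theorem over the real algebraic numbers. It presents the graph of such a $\xi$ as an open subset of a nonsingular algebraic set, and we take generators of the ideal of that set. We then replace a primitive element of their coefficient field by one more unknown, and add its minimal polynomial to $P$.

**(F4) Closure of a monomial family [11, Theorem 3.2].** Normalize a list of Laurent monomials with positive rational coefficients so that their sum is one. The closure of the set of values at positive arguments is the subset of the simplex on which their homogeneous binomial relations hold. Finitely many relations suffice.

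## 3. Universality of quasi-independence

### *3.1. Universality theorem*

**Theorem 1** (Universality theorem)**.** *For functions $\varphi_1,\dots,\varphi_N:Q\to(0,\infty)$, the following are equivalent.*

1. *Every $\varphi_x$ is Nash.*
2. *There are a finite set $S$ of cells of a two-way table, margins $r_i,c_j\in V$, distinct cells $s_1,\dots,s_N\in S$ and a rational $\varepsilon>0$ such that, for every $t\in Q$, the quasi-independence table $T(t)$ with margins $r_i(t),c_j(t)$ exists, is strictly positive on $S$, and satisfies*
$$T_{s_x}(t)=\varepsilon\,\varphi_x(t)\qquad(1\le x\le N).$$

The second condition implies the first by (F1). The converse is proved in Section 4.

**Corollary 1.** *Let $\mathcal K$ be any nonempty set of nonempty itemsets, and fix a compact subset of the interior of its set of feasible frequency vectors $\mathbf f$. There is a two-way quasi-independence model, with fixed support and margins rational affine in $\mathbf f$, whose conditional distribution on a fixed set of cells equals the MCI model of $(\mathcal K,\mathbf f)$ for every $\mathbf f$ in this subset.*

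*Proof.* Enclose the subset in a rational polytope $Q$ inside the interior. By (F1), the probabilities of the MCI model belong to $R_+$. Apply Theorem 1. □

The same proof works for every finite log-linear model with rational statistics.

### *3.2. Rationale of the proof*

A quasi-independence table is a table whose cells are products of a row factor and a column factor. We must place a given function $h$ in such a table so that the non-affine parts cancel in every row and column.

An exchange identity (Lemma 2) replaces cells by their sums and products without changing the margins. A contracting fixed point equation (Lemma 4) then lets a group of cells reproduce itself with a surplus. However, the copies lie in new rows and columns, so repeating the operation would give an infinite table.

To obtain a finite table, we record positions in a group and examine the characters of this group (Lemma 3). When a character takes nearly equal values on suitable cells, the contraction suffices. For the other characters we use a convexity argument (Lemmas 6 and 7).

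## 4. Proof of the universality theorem

### *4.1. A calculus of tables*

*Preliminary step 1: Tables as relations.* Let $G$ be the multiplicative group $R_+/\mathbb Q_{>0}$. Write $[h]$ for the class of $h$ in $G$, and $\bar h$ for its class in the vector space $\bar R=R/V$.

Let $\Lambda=\mathbb Q[G]$ be the group ring and $\Lambda_+$ the set of its elements with nonnegative coefficients. Invert the nonzero elements of $\Lambda_+$ to obtain a ring $L$, and let $L_+$ be the set of fractions with numerator in $\Lambda_+$.

A **character** is a homomorphism $\chi:G\to(0,\infty)$. It extends to a ring homomorphism $L\to\mathbb R$. We write $\chi(h)$ for $\chi([h])$, and $\mu(1)$ for the value of $\mu\in L$ at the trivial character.

For $h\in R_+$ put
$$e(h)=\big(1\otimes\bar h,\ [h]\otimes\bar h\big)\in(L\otimes_{\mathbb Q}\bar R)^2 .$$
This records the contribution to the margins, modulo $V$, of a cell of value $h$ in row $1$ and column $[h]$. Multiplication by an element of $G$ translates the cell. We have $e(ah)=a\,e(h)$ for rational $a>0$, and $e(h)=0$ for $h\in V_+$.

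Write $x\preceq y$ if $y-x$ is an $L_+$-combination of elements $e(h)$. This preorder is compatible with addition and with multiplication by $L_+$. We call $h$ **null** if $e(h)\preceq0$.

**Lemma 1.** *If $h$ is null, a positive rational multiple of $h$ is a cell of a finite table whose margins lie in $V$ and whose nonzero cells have the form $x_iy_j$, with $x_i,y_j\in R_+$.*

*Proof.* Clearing denominators gives a relation $\sum_g\lambda_ge(g)=0$ in $(\Lambda\otimes\bar R)^2$, where $\lambda_g=\sum_z\lambda_{g,z}z\in\Lambda_+$ and $\lambda_h\ne0$. Index rows and columns by $G$, and add $\lambda_{g,z}\,g$ to the cell $(z,z[g])$. The two components of the relation say that the row sums and column sums lie in $V$.

Discard the empty rows and columns, and choose a representative $y_z\in R_+$ of each $z$. The cell $(z,z')$ equals $w_{zz'}y_{z'}/y_z$ for some rational $w_{zz'}\ge0$. After rescaling the table, these numbers are integers bounded by some $M$.

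Replace each cell by an $M\times M$ circulant block with $w_{zz'}$ nonzero entries in each line, all equal to $y_{z'}/y_z$. Each new row or column has the same sum as the one it comes from. □

*Preliminary step 2: The exchange identity.*

**Lemma 2.** *If $(a_i)$ and $(b_j)$ are partitions of $h$, then*
$$\sum_{i,j}[h/a_i]\,e(a_ib_j/h)+e(h)=\sum_i[h/a_i]\,e(a_i)+\sum_je(b_j).\tag{1}$$

*Proof.* On both sides, the first component is $\sum_i[h/a_i]\otimes\bar a_i+1\otimes\bar h$, and the second is $\sum_j[b_j]\otimes\bar b_j+[h]\otimes\bar h$. □

We call $h$ the total, the $a_i$ the rows, the $b_j$ the columns and the $a_ib_j/h$ the cells of the exchange. Taking equal rows and columns gives
$$e(h)\preceq\sum_i\big(1+[h/a_i]\big)e(a_i).\tag{2}$$
Hence sums of null functions are null.

Let $\tau,q\in V_+$, and let $\delta>0$ be a small rational. The exchange with rows $(\delta\tau,q-\delta\tau)$ and columns $(\delta,q-\delta)$ has right-hand side zero, so $\tau/q$ is null. Exchanges with total $1$, starting from the partitions $(\delta\tau/q,(q-\delta\tau)/q)$, then show that
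$$\text{every product of functions }\tau/q,\ \tau\in V_+,\text{ is null}.\tag{3}$$
These exchanges involve only null elements of $V+\mathbb Q[V/q]$.

Finally, take $q=1$ and apply (F2) on a slightly larger polytope. It follows that every rational polynomial that is positive on $Q$ is null.

*Preliminary step 3: A criterion in terms of characters.*

**Lemma 3.** *Let $E\succeq0$. Suppose that for every sequence $(\chi_n)$ of characters there is $\mu\in L_+$ such that $E\preceq\mu E$ and $\chi_n(\mu)\le\frac12$ for infinitely many $n$. Then $E\preceq0$.*

*Proof.* List the countably many $\mu\in L_+$ with $E\preceq\mu E$ as $\mu_1,\mu_2,\dots$. We may assume that none is zero. There is an $r$ such that every character satisfies $\chi(\mu_i)\le\frac12$ for some $i\le r$, since otherwise a sequence of counterexamples would contradict the hypothesis.

Put $\nu=\frac1r\sum_{i\le r}\mu_i^{-M}$. Then $\nu E\preceq E$. If $M$ is large, we also have $\chi(\nu)\ge2$ for all $\chi$. It suffices to show that $\nu-1\in L_+$, because $(\nu-1)E\preceq0$.

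Write $\nu=A/A'$ with $A,A'\in\Lambda_+$. An element of $G$ of finite order equals $1$ in $L$, and characters extend from subgroups to $G$. We may therefore regard $A$ and $A'$ as Laurent polynomials such that $A\ge2A'$ on the positive orthant.

Let $y$ be the vector of the terms of $A$ and of $A'$, divided by $A+A'$. Then $(A-A')/(A+A')$ is a linear form $\lambda(y)$, and it is at least $\frac13$. By (F4), this bound holds on the subset of the simplex where finitely many binomial relations $g_j$ vanish.

So $\lambda+C\sum_jg_j^2$ is positive on the whole simplex for a large integer $C$. By (F2), it agrees there with a polynomial in $y$ with nonnegative rational coefficients. Substituting back gives $A-A'\in L_+$. □

### *4.2. Cells that reproduce themselves*

Fix $h_0\in R_+$. Our aim is to prove that $h_0$ is null.

*Preliminary step 4: A fixed point equation.* For a word $\gamma\in\{0,\dots,k\}^p$, write $u_\gamma=u_{\gamma_1}\cdots u_{\gamma_p}$.

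**Lemma 4.** *There are integers $k\ge1$ and $p\ge2$ such that, for every small rational $\epsilon>0$, there is a partition $(u_0,\dots,u_k)$ of $1$ with*
$$u_i=r+\sum_\gamma c_{i\gamma}u_\gamma\quad(0\le i\le k),\qquad h_0=g_0+\rho u_1 .$$
*Here $r,\rho>0$ are rational, and $g_0,c_{i\gamma}\in\mathbb Q[t]$ satisfy $g_0>0$ and $0<c_{i\gamma}<\epsilon$ on $Q$.*

*Proof.* Take $\xi$ and $P$ from (F3), and let $p=\max(2,\deg_yP)$. By polynomial approximation, choose a rational polynomial matrix $M(t)$ such that $\|I-M\,\partial_yP(t,\xi)\|\le\delta$ on $Q$. Then choose a rational polynomial vector $g$ with $\|g-\xi\|\le\rho^2$ on $Q$.

The vector $z=(\xi-g)/\rho$ has norm at most $\rho$. It is a fixed point of
$$y\longmapsto y-\rho^{-1}M(t)P(t,g(t)+\rho y).$$
This map has degree at most $p$ in $y$. By Taylor's formula, its coefficients are bounded by $\delta+O(\rho)$ on $Q$, where the implied constant depends on $M$.

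Put $u_i=\frac1{k+1}+z_i$ for $i\ge1$, and $u_0=1-\sum_{i\ge1}u_i$. Substitute in the fixed point equation, and homogenize using $\sum_iu_i=1$. For small $\delta$ and then small $\rho$, we obtain
$$u_i-\tfrac1{k+1}=\sum_\gamma c'_{i\gamma}u_\gamma,\qquad |c'_{i\gamma}|<\epsilon/2 .$$
Since $\sum_\gamma u_\gamma=1$, we can take $c_{i\gamma}=c'_{i\gamma}+\epsilon/2$, $r=\frac1{k+1}-\frac\epsilon2$ and $g_0=g_1-\frac{\rho}{k+1}$. □

*Preliminary step 5: Forms in general position.* A character may take extreme values on the $u_i$, so we prepare many interchangeable versions of them.

Let $F$ be the rational span of the $u_i$. Choose $\tau_1,\dots,\tau_a\in V_+$ with sum $1$ such that $Q'=\{\tau_1\ge0,\dots,\tau_a\ge0\}$ is a polytope slightly larger than $Q$. We require that $0<c_{i\gamma}<\epsilon$ still holds on a compact neighborhood of $Q'$.

Put $k_0=\max(k,d)+1$. Choose two lists of positive functions, which we call **forms**:

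- $\mathcal L_1\subset V$ has a cluster of $3k_0$ elements close to each of $\tau_1,\dots,\tau_a,1$;
- $\mathcal L_2\subset F$ has a cluster of $3k_0$ elements close to each of $u_0,\dots,u_k,1$.

In the second list, closeness refers to the coefficients in an expression $\sum_ia_iu_i$. We choose the forms so that any $\dim V$ elements of $\mathcal L_1$, and any $\dim F$ elements of $\mathcal L_2$, are linearly independent. Thus a nonzero linear functional on $V$ or on $F$ vanishes at fewer than $k_0$ forms of the corresponding list.

A **selection** $J$ deletes $k_0$ forms from each list and **retains** the others. For each selection, fix retained forms $\tau'_i,q\in\mathcal L_1$ close to $\tau_i,1$, and retained forms $u'_i,s\in\mathcal L_2$ close to $u_i,1$.

If the clusters are tight enough, then $1$ and $q$ are positive combinations of the $\tau_i'$. Likewise $1$ and $s$ are positive combinations of the $u'_i$, with coefficients close to $1$. Consequently, for small $\delta>0$,
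$$q-\delta\tau\ \text{ and }\ 1-\delta\ell\ \text{ are positive combinations of the }\tau_i'\text{ and of the }u'_i\text{, respectively},\tag{4}$$
for all $\tau\in\mathcal L_1$ and $\ell\in\mathcal L_2$.

The following objects depend on $J$.

- A **monomial** is the product of a positive rational, of integer powers of retained forms of $\mathcal L_2$ whose exponents sum to $1$, and of nonnegative powers of ratios $\tau/q$ with $\tau\in\mathcal L_1$ retained.
- $G_J$ is the subgroup of $G$ generated by the ratios of two retained forms of the same list. It contains the class of any ratio of two monomials.
- $E_J=\sum_\ell e(\ell)$, where $\ell$ runs over the retained forms of $\mathcal L_2$.
- A function is **admissible** if it is a sum of monomials, a product $m\tau/q$ with $m$ a monomial and $\tau\in V_+$, or a null element of $V+\mathbb Q[V/q]$.

We write $x\preceq_Jy$ when $y-x$ is an $L_+$-combination of elements $e(h)$ with $h$ admissible. We say that $x$ is **derived at cost** $\mu(1)$ if $x\preceq_J\mu E_J$, where $\mu$ is a nonnegative rational combination of elements of $G_J$. A function $h$ is derived if $e(h)$ is.

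**Lemma 5.** *If $\epsilon$ is small enough in terms of $k,p,d$, and the clusters are then taken tight enough, the following hold for every selection $J$.*

*(a) The functions $1$, $u_1$ and all forms of $\mathcal L_2$ are sums of monomials. Any finitely many monomials occur, up to rational factors, in a partition of $s$ into monomials.*

*(b) Every monomial $m$ is derived, and so is $m\tau/q$ for every $\tau\in V_+$.*

*(c) $E_J$ is derived at a cost less than $1$.*

*Proof.* We first expand the forms into monomials, then bound the costs, and finally treat arbitrary monomials.

*Expansion.* Write $s=\sum_i\hat u_i$, where $\hat u_i$ is a rational multiple of $u'_i$ by a factor close to $1$. Put $m_\gamma=\hat u_\gamma/s^{p-1}$.

For $\ell\in\mathcal L_2\cup\{u_1\}$, Lemma 4 gives $\ell=r_\ell+\sum_\gamma c_{\ell\gamma}u_\gamma$ with $r_\ell>0$ rational. Let $M$ bound the degrees of the $c_{\ell\gamma}$. Then
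$$(\ell-r_\ell)s^{p-1}=q^{-M}\sum_\gamma c_{\ell\gamma}u_\gamma+(s^{p-1}-q^{-M})(\ell-r_\ell).$$
Homogenize the right-hand side to degree $p$ in the $u_i$, and express it in the $\hat u_i$. Its coefficients lie in $\mathbb Q[V/q]$. As the clusters shrink, they converge uniformly near $Q'$ to $c_{i\gamma}$ or to $\sum_ic_{i\gamma}$, according to the cluster of $\ell$. Therefore
$$\ell=r_\ell+(k+2)\epsilon\sum_\gamma b_\gamma m_\gamma,\tag{5}$$
where $b_\gamma\in\mathbb Q[V/q]$ and $0<b_\gamma<1$ on the polytope defined by the inequalities $\tau'_i\ge0$.

Apply (F2) in the affine coordinates given by $V/q$. Both $b_\gamma$ and $1-b_\gamma$ are sums of terms $b$, each a positive rational multiple of a product of ratios $\tau'_i/q$. By (3), these terms satisfy $e(b)\preceq_J0$. Since $1$ is a positive combination of the $u'_i$, the first assertion of (a) follows.

*Costs.* Equation (1) gives two rules, in which only admissible functions occur.

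- If the total is a retained form of $\mathcal L_2$, and the rows and columns are derived monomials, then the cells are derived monomials.
- If the total is $1$, the rows are derived monomials, and the columns are ratios $\tau/q$ or terms made of retained ratios $\tau/q$, then the cells are derived. To see this for row $a_i$, multiply (1) by $[a_i]$ and use (3).

Below, $C$ denotes constants that depend only on $k,p,d$. Applying the first rule $p-1$ times with total $s$ derives each $m_\gamma$ at cost at most $C$.

Next, expanding $1=1\cdot(\sum_i\hat u_i/s)^{p-1}$ gives a partition of $1$ into multiples of the $m_\gamma$, by factors in $[\frac12,2]$. For a fixed $\gamma$, the terms $b$ of $b_\gamma$ and $1-b_\gamma$ form another partition of $1$. Exchange these two partitions, once in each order. We find that
$$\sum_be(bm_\gamma)\qquad\text{and}\qquad\sum_b[b]^{-1}e(bm_\gamma)$$
are derived at cost at most $C$, whatever the number of terms $b$.

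Now let $\ell$ be retained, and apply (2) to (5) with each $b_\gamma$ split into its terms. All cells of this exchange are sums of monomials, and $e(r_\ell)=0$. So $\ell$ is derived at cost at most $C\epsilon$. The number of forms in $\mathcal L_2$ depends only on $k$ and $d$, which proves (c).

*Arbitrary monomials.* Call a monomial *good* if a multiple of it occurs in a partition of $1$ into derived monomials. Retained forms of $\mathcal L_2$ are good by (4). By (4) and the second rule, multiplication by a retained ratio $\tau/q$ preserves goodness.

Let $m$ and $m'$ be good, and let $\ell\in\mathcal L_2$ be retained. Substitute partitions of $1$ containing $m$ and $m'$ into the constant term of (5). This gives two partitions of $\ell$ into derived monomials. Their exchange gives a third one, which contains a multiple of $mm'/\ell$. By (4), $mm'/\ell$ is good.

Hence every monomial is good, and the second rule completes (b). For the last assertion of (a), average the relevant partitions of $1$ and substitute the result into (5) for $\ell=s$. □

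### *4.3. Behavior along a sequence of characters*

For a selection $J$, let $\Theta_J=\sum[\ell/\ell']$, the sum being over all ordered pairs of retained forms of the same list. The **range** of $J$ at a character $\chi$ is the largest value of $\log\chi(\ell/\ell')$ over these pairs.

Fix a sequence of characters $(\chi_n)$. After passing to a subsequence, the same selection $J$ has the least range at every $\chi_n$, and this range $\Delta_n$ tends to some $\Delta\in[0,\infty]$. Put $\Theta_n=\chi_n(\Theta_J)$. Then $\Theta_n\ge2$, and $\Theta_n$ is within a constant factor of $e^{\Delta_n}$.

We shall prove the following statement, along a further subsequence:
$$\text{for every }M\text{ there is }\nu\in L_+\text{ with }E_J\preceq\nu E_J\text{ and }\chi_n(\nu)\le\Theta_n^{-M}\text{ for large }n.\tag{6}$$

If $\Delta=0$, then $\chi_n$ tends to the trivial character on $G_J$, and $\Theta_n$ is bounded. Iterating Lemma 5(c) gives (6).

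Assume from now on that $\Delta>0$. By a diagonal argument, we may suppose that
$$v(h)=\lim_n\frac{\log\chi_n(h/s)}{\Delta_n}\in[-\infty,\infty]$$
exists for every $h\in R_+$. This limit is finite on monomials.

*A finite-dimensional space.* By Lemma 5(a), there is a partition $(x_i)$ of $1$ such that every $sx_i$ is a monomial. We can choose it to contain multiples of all retained ratios $\ell/\ell'$ with $\ell,\ell'\in\mathcal L_2$, and of all retained ratios $\tau/q$. Let $W_j$ be the rational span of the monomials
$$x_{i_1}\cdots x_{i_j}\,\ell\tau/q\qquad(\ell\in\mathcal L_2\text{ and }\tau\in\mathcal L_1\text{ retained}).\tag{7}$$
These spaces increase with $j$, and every admissible function lies in some $W_j+V$. The products (7) also lie in $W_j$ when $\ell$ or $\tau$ is deleted, because the retained forms span $F$ and $V$.

Consider the finitely many functions
$$x_i\ell\tau/q\quad(\ell\text{ retained},\ \tau\in\mathcal L_1),\qquad (x_i\ell\tau/q)\,\ell'/\ell''\quad(\text{all forms retained}),\tag{8}$$
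where $\ell,\ell',\ell''\in\mathcal L_2$. They are derived, by Lemma 5(b). Fix $D\ge1$ so large that $W_D+V$ contains them, together with every function used in their derivations and in the derivation of Lemma 5(c).

Put $W=(W_D+V)/V$, and let $\mathcal H$ be the set of admissible functions in $W_D+V$. By (4), the constant $1$ is a strictly positive combination of all the monomials (7) with $j=D$. Hence these monomials positively span $W$, and every element of $W$ has a representative in $\mathcal H$.

**Lemma 6.** *There is no nonzero $\mathbb Q$-linear map $\beta:W\to\mathbb R$ and real number $\kappa$ such that $\beta(\bar h)(v(h)-\kappa)\ge0$ for all $h\in\mathcal H$. Here $0\cdot(\pm\infty)=0$.*

*Proof.* Suppose that $\beta$ and $\kappa$ exist. Write $\beta(h)$ for $\beta(\bar h)$, and put
$$\eta_n(h)=\beta(h)\Big(\frac{\log\chi_n(h/s)}{\Delta_n}-\kappa\Big),\qquad\eta(h)=\lim_n\eta_n(h)\in[0,\infty].$$

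Any relation $\sum_{h\in\mathcal H}\lambda_he(h)=0$ implies $\sum_h\lambda_h(1)\eta_n(h)=0$. To see this, clear denominators and apply $\beta$. The first component gives $\sum_h\lambda_h(1)\beta(h)=0$. Applying the linear map $[g]\mapsto\log\chi_n(g)$ to both components and subtracting gives $\sum_h\lambda_h(1)\beta(h)\log\chi_n(h)=0$.

Lemma 5(c) now bounds the finite nonnegative sum $\sum\eta(\ell)$, over the retained $\ell\in\mathcal L_2$, by a factor less than $1$ times itself. So this sum is zero. By the choice of $D$, it follows that $\eta$ vanishes on the functions (8).

Call two forms *tied* if $\log\chi_n(\ell/\ell')=o(\Delta_n)$. We show that, in each list, all but at most $k_0$ forms are mutually tied. This gives a selection of range $o(\Delta_n)$, which contradicts the choice of $J$. Let $j\le D$ be least such that $\beta$ is nonzero on $W_j$.

*Case $j\le1$.* Choose $m=x_i\ell_0\tau_0/q$ with $\ell_0,\tau_0$ retained and $\beta(m)\neq0$. Whenever $\beta$ is nonzero on a function $h$ from (8), we have $v(h)=\kappa$.

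Thus every $\tau\in\mathcal L_1$ with $\beta(x_i\ell_0\tau/q)\ne0$ is tied to $\tau_0$. By general position, there are fewer than $k_0$ exceptions.

Similarly, fix a retained $\ell''\in\mathcal L_2$. The functional $\ell'\mapsto\beta(m\ell'/\ell'')$ is nonzero on $F$, so all but fewer than $k_0$ retained forms are tied to $\ell''$. More than $2k_0$ forms are retained. Hence any two retained forms of $\mathcal L_2$ are tied to a common form, and so to each other.

*Case $j\ge2$.* Let $y$ be a product of $j-2$ of the $x_i$. Take $\ell\in\mathcal L_2$ and $\tau\in\mathcal L_1$, at least one of them retained. The functions $h_{ab}=yx_ax_b\ell\tau/q$ belong to $\mathcal H$.

The matrix $(\beta(h_{ab}))$ has zero row and column sums, because $\beta$ vanishes on $W_{j-1}$. Moreover, $\log\chi_n(h_{ab})$ is a function of $a$ plus a function of $b$. Hence $\sum_{a,b}\eta_n(h_{ab})=0$, and every $\eta(h_{ab})$ is zero.

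Choose a product $x$ of $j$ of the $x_i$, and retained forms $\ell_0,\tau_0$, such that $\beta(x\ell_0\tau_0/q)\ne0$. Every $\ell$ with $\beta(x\ell\tau_0/q)\ne0$ is then tied to $\ell_0$. Every $\tau$ with $\beta(x\ell_0\tau/q)\ne0$ is tied to $\tau_0$. In each list there are fewer than $k_0$ exceptions. □

*Limits.* We say that $f\in L$ **tends to** a number $f_0$ in the following situations.

- If $\Delta<\infty$: we have $\chi_n(f)\to f_0$, and $f=f'-f''$ for some $f',f''\in L_+$ with $\chi_n(f'+f'')$ bounded.
- If $\Delta=\infty$: the number $f_0$ is rational, and $f-f_0=f'-f''$ for some $f',f''\in L_+$ with $\chi_n(f'+f'')=O(\Theta_n^{-\delta})$, for some $\delta>0$.

In both cases, limits respect sums, differences and products.

Call an element $y\succeq0$ of $(L\otimes W)^2$ **cheap** if $y\preceq\mu E_J$ for some $\mu\in L_+$ with $\chi_n(\mu)\le\Theta_n^{O(1)}$.

Given $g\in R_+$ with $v(g)$ finite, we take limits of such elements coordinate by coordinate, in a basis of $W$, after dividing the second component by $[g]$. In these coordinates, for $h\in\mathcal H$,
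$$\hat e(h):=\frac{e(h)}{1+[h/g]}=\big((1-\pi_h)\bar h,\ \pi_h\bar h\big),\qquad\pi_h=\frac{[h/g]}{1+[h/g]} .$$
Every $\hat e(h)$ is cheap. If $h$ is a sum of monomials $m$, this follows from (2), Lemma 5(b) and the bound
$$\frac{1+\chi_n(h/m)}{1+\chi_n(h/g)}\le1+\chi_n(g/m).$$
For the other admissible functions, $e(h)$ itself is cheap.

**Lemma 7.** *For a suitable $g$, there are finitely many cheap elements whose limits positively span $(W\otimes\mathbb R)^2$.*

*Proof for $\Delta<\infty$.* Take $g=s$. Then $\pi_h$ tends to $\pi_h^*=1/(1+e^{-\Delta v(h)})$. Suppose that the limits of the $\hat e(h)$ do not positively span. Then there are linear functionals $(\alpha,\beta)\ne(0,0)$ such that
$$(1-\pi_h^*)\alpha(\bar h)+\pi_h^*\beta(\bar h)\ge0\qquad(h\in\mathcal H).$$
The monomials in $\mathcal H$ have $0<\pi^*_h<1$ and positively span $W$, so both $\alpha$ and $\beta$ are nonzero. They are never both negative at an element of $W$. Hence $\alpha=-\lambda\beta$ for some $\lambda>0$. This contradicts Lemma 6 with $\kappa=(\log\lambda)/\Delta$.

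*Proof for $\Delta=\infty$.* Given a real $\kappa$, call $h\in\mathcal H$ *low*, *level* or *high* according as $v(h)<\kappa$, $v(h)=\kappa$ or $v(h)>\kappa$.

We first find $g$ such that, for $\kappa=v(g)$, the non-high functions positively span $W$ and so do the non-low functions. Let $U_+$ be the set of $\kappa$ for which the high functions positively span, and $U_-$ the set for which the low functions do. Both sets are open, and the monomials show that they are nonempty.

Suppose that some $\kappa$ lies in $U_+\cap U_-$. Take a finite positively spanning set of low functions. Add to it a function $s(\ell/\ell')^M$ with $v<\kappa$, formed from a pair of retained forms with $v(s\ell/\ell')=-1$. A member $g$ of this set with the largest value of $v$ has the required property.

Otherwise, since $\mathbb R$ is connected, some $\kappa$ lies in neither set. Suppose that a nonzero $\beta$ is nonpositive on all non-high functions. Then every $h$ with $\beta(\bar h)>0$ is high. Since the high functions do not positively span, none of them has $\beta(\bar h)<0$. This contradicts Lemma 6. So the non-high functions positively span, and symmetrically the non-low functions do. In particular a level function exists, and we take it as $g$.

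Let $C_1$ be the set of $w\in W$ such that some cheap element tends to $(w,0)$. Define $C_2$ in the same way with $(0,w)$. These are convex cones over $\mathbb Q$, and it suffices to prove that both equal $W$.

Low functions give elements of $C_1$, and high functions give elements of $C_2$. For a level function $h$, the cheap element $e(h)$ has coordinates $(\bar h,y\bar h)$, where $y=[h/g]$ satisfies $\chi_n(y)=\Theta_n^{o(1)}$. Multiplication by factors of this size preserves cheapness and preserves errors that tend to zero. This yields two rules.

(i) *If $-w\in C_2$ and $w$ has a non-high representative, then $w\in C_1$. Symmetrically, if $-w\in C_1$ and $w$ has a non-low representative, then $w\in C_2$.*

For the first statement, only a level representative $h$ needs comment. In that case, add to $e(h)$ the product of $y$ with a cheap element that tends to $(0,-w)$.

(ii) *If $\pm w\in C_2$ and $\pm w'\in C_1$, then $\pm w\in C_1$ or $\pm w'\in C_2$.*

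Choose representatives of $w+w'$ and $w-w'$. If one of them is low, then $w\in C_1$. If both are high, then $\pm w'\in C_2$.

In the remaining case, cancel $w'$ in the first component and $w$ in the second. We obtain cheap elements equal to $(a_\pm w,\pm w')$, up to errors that tend to zero. Here $a_\pm=0$ for a high representative and $a_\pm=[g/h]$ for a level representative $h$. At least one of them is nonzero. Adding the two elements and dividing by $a_++a_-$ gives $w\in C_1$. The same argument applied to $-w$ proves (ii).

By (ii), one of the subspaces $C_1\cap(-C_1)$ and $C_2\cap(-C_2)$ contains the other. By symmetry, assume that the second contains the first.

Suppose that $C_2\ne W$, and take a nonzero $\beta$ that is nonnegative on $C_2$. It is nonnegative on high functions. Let $h$ be low. If $-\bar h$ has a low representative, then $\pm\bar h\in C_1$, so $\pm\bar h\in C_2$ and $\beta(\bar h)=0$. Otherwise (i) gives $-\bar h\in C_2$, so $\beta(\bar h)\le0$. This contradicts Lemma 6.

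Thus $C_2=W$. By (i), $C_1$ contains the classes of all non-high functions, so $C_1=W$ as well. □

*Proof of (6) for $\Delta>0$.* Let $y_1,\dots,y_r$ be the elements given by Lemma 7. Put $y_0=\Theta_J^{-M_0}E_J$, with $M_0$ large enough that $y_0$ has a limit. The limits of $y_0,\dots,y_r$ satisfy a linear relation with strictly positive coefficients.

Choose a basis among these limits. Give the other $y_i$ rational coefficients close to those of the relation, and solve for the coefficients of the basis by Cramer's rule. After multiplying by the determinant, with the appropriate sign, we obtain an exact relation
$$\sum_{i=0}^r\lambda_iy_i=0$$
in which every $\lambda_i\in L$ tends to a positive number.

By the definition of limits, $\lambda_i=A_i-B_i$ with $A_i,B_i\in L_+$, where $\chi_n(A_i)$ is bounded and $\chi_n(B_i/A_i)\le\Theta_n^{-\delta}$ for some $\delta>0$ and all large $n$. For an integer $K\ge1$, put
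$$Z_i=\sum_{j=0}^{K-1}A_i^jB_i^{K-1-j},\qquad\lambda_i^+=A_i^K/Z_i,\qquad\lambda_i^-=B_i^K/Z_i .$$
Then $\lambda_i=\lambda_i^+-\lambda_i^-$. Moreover $\chi_n(\lambda_i^-)=O(\Theta_n^{-\delta K})$, and $\chi_n(\lambda_i^+)$ is bounded away from zero, with constants independent of $K$. Finally,
$$\lambda_0^+y_0\preceq\sum_i\lambda_i^+y_i=\sum_i\lambda_i^-y_i .$$
Since all the $y_i$ are cheap, this gives $E_J\preceq\nu E_J$ with $\chi_n(\nu)\le\Theta_n^{C-\delta K}$, where $C$ does not depend on $K$. Taking $K$ large proves (6). □

### *4.4. End of the proof*

*Proof of Theorem 1.* Any two selections $J,J'$ retain a common form of $\mathcal L_2$. By Lemma 5(a), Lemma 5(b) and (2), there is therefore an integer $C$ such that, for all $J$ and $J'$,
$$E_{J'}\preceq\mu_{J'J}E_J,\qquad\chi(\mu_{J'J})\le\chi(\Theta_J\Theta_{J'})^C\ \text{ for every character }\chi .$$
Put $E=\sum_{J'}\Theta_{J'}^{-C}E_{J'}$.

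Given a sequence of characters, take a subsequence, a selection $J$ and an element $\nu$ as in (6). Since $E_J\preceq\Theta_J^CE$, we obtain $E\preceq\mu E$ with
$$\mu=\nu\,\Theta_J^{C}\sum_{J'}\Theta_{J'}^{-C}\mu_{J'J}.$$
For large $n$, the value $\chi_n(\mu)$ is at most $\Theta_n^{2C-M}$ times the number of selections. This is at most $\frac12$ when $M$ is large.

Lemma 3 gives $E\preceq0$, so $E_J\preceq0$ for every $J$. By Lemma 5, all monomials are null, and hence so is $u_1$. Therefore $h_0=g_0+\rho u_1$ is null.

We have proved that every element of $R_+$ is null. Apply Lemma 1 to each $\varphi_x$, and place the resulting tables as diagonal blocks. Rescale them by rationals so that the distinguished cells equal $\varepsilon\varphi_x$ and the total is less than $1$ on $Q$. Any sufficiently small rational $\varepsilon$ will do.

The total lies in $V$, so one more $1\times1$ block brings it to $1$. The resulting table has margins in $V$ and has product form on its support. By (F1), it is the quasi-independence table. □

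## 5. Pairwise models

### *5.1. What to expect from the pairs*

In a pairwise model, the frequencies of all pairs are given. We therefore cannot use the rows and columns of Theorem 1 as items, since their pair frequencies would reveal the cells. The next theorem hides the cells from all pairs of items, and it also removes the factor $\varepsilon$.

**Theorem 2.** *For $t\in Q$, let $\varphi(t)$ be a strictly positive distribution on the transactions over items $a_1,\dots,a_m$. The following are equivalent.*

1. *The probabilities of $\varphi$ are Nash, and its frequencies of itemsets of size one and two lie in $V$.*
2. *There are a larger set of items, and frequencies in $V$ for all its itemsets of size one and two, which are feasible on $Q$ and whose MCI model has a support independent of $t$ and has marginal $\varphi(t)$ on $a_1,\dots,a_m$.*

*Proof.* The second condition implies the first by (F1). Assume the first.

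*Removing the factor.* Apply Theorem 1 to the probabilities of $\varphi$, with $\varepsilon=1/(n+1)$ for a large integer $n$. Draw one cell from $T(t)$ conditioned on the distinguished cells. Independently, draw $n$ cells from $T(t)$ conditioned on the other cells. The first cell determines a transaction with law $\varphi(t)$.

The logarithm of the probability of this tuple of cells is an affine combination of the numbers of its cells in each row and column. These counts have means $(n+1)r_i(t)$ and $(n+1)c_j(t)$.

Add an independent uniform variable $o\in\{0,\dots,n\}$. A count $U$ is the sum, over $0\le l\le n$, of the indicators of the events $\{(o+l)\bmod(n+1)<U\}$. Each of these indicators has mean $\mathbb E U/(n+1)$.

We thus obtain a finite set $Z$, a strictly positive distribution $\psi_t$ on $Z$, and binary functions $a_i$ and $y_j$ on $Z$, such that:

- $(a_1,\dots,a_m)$ has law $\varphi(t)$;
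- each $y_j$ has its mean in $V$;
- $\log\psi_t$ is an affine combination of the $y_j$.

*Masking.* Identify $Z$ with a cyclic group. Draw $z$ from $\psi_t$, and write it uniformly at random as $z_1+z_2+z_3$. For each function $b$ among the $a_i$ and $y_j$, make the following construction over $\mathbb F_2$, with independent randomness.

Start from the functions $A_{0,1}=b$ and $A_{0,2}=A_{0,3}=0$ on $Z$. For $i,k\in\{1,2,3\}$, put
$$A_{i,k}(x)=A_{i-1,k}(x+z_i)+\rho_{i,k-1}(x)+\rho_{i,k}(x).$$
Here $\rho_{i,0}=\rho_{i,3}=0$, while $\rho_{i,1}$ and $\rho_{i,2}$ are uniform random functions. Then put $\sigma_k=\sigma_{k-1}+A_{3,k}(0)$ for $k=1,2,3$. The initial bit $\sigma_0$ is zero if $b$ is one of the $a_i$, and uniform if $b$ is one of the $y_j$. Summing over $k$ gives $\sigma_0+\sigma_3=b(z)$.

Define a grid of *nodes* with four rows and three columns:
$$N_{i,k}=(z_i,A_{i-1,k},\rho_{i,k-1},\rho_{i,k},A_{i,k})\quad(i\le3),\qquad N_{4,k}=(A_{3,k},\sigma_{k-1},\sigma_k).$$
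The new items are the indicators of the possible values of all nodes in all grids. Each original item is a function of the last node of its grid.

*The pair frequencies lie in $V$.* Consider two nodes, possibly from different grids. Choose a row index $i\le3$ and a column index $k$ used by neither of them.

To pass from $z$ to $z'$, change $z_i$. In every grid, adjust $\rho_{i,1}$ and $\rho_{i,2}$ so that $A_{i,k'}$ is unchanged for both $k'\ne k$. This is a bijection between the random choices for $z$ and those for $z'$. In the first three rows, it affects only row $i$ and column $k$. It changes $A_{3,k}(0)$ by $b(z)+b(z')$.

If $b(z)=b(z')$, the fourth-row nodes outside column $k$ are therefore unchanged. If $b$ is one of the $y_j$, we can always keep one such node unchanged, by flipping $\sigma_0$ when necessary.

Hence the conditional law of the two nodes depends on $z$ only through a single $y_j$, or only through at most two of the $a_i$. In either case, their joint probabilities lie in $V$.

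*The distribution is the MCI model.* Take any distribution with the same frequencies of itemsets of size one and two. Almost surely, it selects exactly one value for each node, because distinct values have pair frequency zero and their frequencies sum to $1$. The pair frequencies also force any two nodes to agree on their shared variables, and each original item to agree with its node. So this distribution is supported on the transactions of our construction.

Each such transaction comes from exactly one choice of $z$ and of the randomness, and has probability proportional to $\psi_t(z)$. Each $y_j(z)$ is a function of the nodes $N_{4,1}$ and $N_{4,3}$ of its grid, so it is a linear combination of products of two items. By (F1), our distribution has maximum entropy. □

### *5.2. Relation to the algebraic method*

**Corollary 2.** *A number $\alpha\in(0,1)$ is the frequency of an itemset of size three in the pairwise MCI model of some finite dataset if and only if $\alpha$ is algebraic.*

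*Proof.* Necessity follows from (F1), applied on the support of the model.

Conversely, take three items and a rational $\alpha'$ close to $\alpha$. Give probability $\alpha'$ to the full transaction and $(1-\alpha')/7$ to each of the others. Then add $(-1)^{3-j}(\alpha-\alpha')$ to the probability of each transaction with $j$ items. The result is strictly positive, its frequencies of size one and two are rational, and its triple frequency is $\alpha$.

Apply Theorem 2 to this constant family, and evaluate at a rational $t$. Feasible rational frequencies are attained by a rational distribution, and hence by a finite dataset. □

The same construction applies to a simple real root of a polynomial of any degree, viewed as a function of the coefficients on a small rational box and suitably rescaled. A formula for the pairwise model, valid for every number of items and all feasible frequencies, would therefore solve the general polynomial equation of every degree. The method of [8] reduces MCI models to the roots of univariate polynomials, and no restriction on those polynomials can hold in general.

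## 6. Conclusion

On a rational polytope, and up to a rational constant factor, the cells of quasi-independence tables with fixed support and rational affine margins are exactly the positive Nash functions. In particular, on compact sets of interior frequencies, mutual constrained independence reduces exactly to the independence of two variables with forbidden combinations. For pairwise models along rational affine families with constant support, a strictly positive marginal is restricted only by being Nash and having the prescribed frequencies.

Three limitations remain. The proof uses compactness and gives no bound on the size of the table, so it does not provide a faster algorithm. Corollary 1 does not cover the whole feasible region with a single table. Theorem 2 relies on pairs of frequency zero, and we do not know whether strictly positive pairwise models are universal as well.

## References

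[1] C. Améndola, J. Oldekop, and M. Wiesmann. The maximum likelihood degree of toric models is monotonic. arXiv:2507.02719, 2025.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370, 2026.

[4] J. I. Coons and S. Sullivant. Quasi-independence models with rational maximum likelihood estimator. *Journal of Symbolic Computation*, 104:917–941, 2021.

[5] J.-S. Coron. Higher order masking of look-up tables. In *EUROCRYPT 2014*, pages 441–458. Springer, 2014.

[6] J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43:1470–1480, 1972.

[7] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

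[8] T. Delacroix, P. Lenca, and S. Lallich. What to expect from a set of itemsets? *Information Sciences*, 593:314–340, 2022.

[9] W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics*, 11:427–444, 1940.

[10] M. Einsiedler, R. Mouat, and S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik*, 140:267–283, 2003.

[11] D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics*, 34:1463–1492, 2006.

[12] L. A. Goodman. The analysis of cross-classified data: independence, quasi-independence, and interactions in contingency tables with or without missing entries. *Journal of the American Statistical Association*, 63:1091–1131, 1968.

[13] D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific Journal of Mathematics*, 132:35–62, 1988.

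[14] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. In *CRYPTO 2003*, pages 463–481. Springer, 2003.

[15] E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 25:707–724, 2005.

[16] M. B. Nathanson. Matrix scaling and explicit doubly stochastic limits. *Linear Algebra and its Applications*, 578:111–132, 2019.

[17] E. Rowland and J. Wu. The entries of the Sinkhorn limit of an $m\times n$ matrix. arXiv:2409.02789, 2024.

[18] N. Tatti. Computational complexity of queries based on itemsets. *Information Processing Letters*, 98:183–187, 2006.
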